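# A Short Convergence Proof for a Sequential Convex Program Approach to Inverse Linear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhang, Zhang and Lu (2016) solve a penalized inverse linear semidefinite program by a sequence of inexact convex programs combined with an Armijo line search. Their main theorem gives a descent estimate and the stationarity of all accumulation points, when the constraint operator is onto and the relative errors do not exceed an explicit threshold. This paper gives a short, self-contained proof of that theorem with the same constants. The proof uses one formula for the trace of the positive part of a matrix and one variational inequality. It needs neither generalized Jacobians nor an argument by contradiction. The trace formula also shows that limits of stationary points of the penalty models, as the penalty parameter tends to infinity, are feasible and W-stationary. An example shows that they need not be C-stationary.

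*Keywords*: Inverse linear semidefinite programming; semidefinite cone complementarity constraints; penalty methods; DC programming; Armijo line search.

## 1. Introduction

Let $\mathcal A:\Re^m\to S^n$ be a linear operator, and consider the semidefinite program

$$\min_{x\in\Re^m}\ c^Tx\quad\text{s.t.}\quad B-\mathcal Ax\in S^n_+ .$$

Its inverse problem asks for the data $(c,B)$ nearest to an estimate $(c^0,B^0)$ for which a prescribed point $x^0$ is optimal. Express optimality by the KKT conditions with multiplier $\Omega$, and put $Z=B-\mathcal Ax^0$ and $U^0=\mathcal Ax^0-B^0$. This gives

$$
\begin{aligned}
(\mathrm P)\quad \min_{\Omega,Z}\ & f(\Omega,Z):=\tfrac12\|\mathcal A^*(\Omega)+c^0\|^2+\tfrac12\|Z+U^0\|^2\\
\text{s.t. }\ & \Omega\in S^n_+,\quad Z\in S^n_+,\quad \langle\Omega,Z\rangle=0 .
\end{aligned}
$$

Stationarity concepts for such problems were developed by Ding *et al.* (2014). Wu *et al.* (2016) moved the complementarity constraint into a nonsmooth penalty term that is a difference of convex (DC) functions. They then linearized the concave part at each iterate, as Gao and Sun (2010) had done for rank constraints. Their main result, Theorem 4.2 of that paper, is the convergence theorem for this method. An augmented Lagrangian method for this class of problems was recently given by Hou *et al.* (2026).

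We know of no other proof of that theorem, but its ingredients have a long history. The pattern of descent, summation and passage to the limit is standard for DC algorithms; see Pham Dinh and Le Thi (1997). Backtracking from the current iterate toward the solution of a convex subproblem appears in Fukushima and Mine (1981). Uniform lower bounds on backtracking steps go back to Armijo (1966), and are used for nonsmooth problems by Tseng and Yun (2009).

Among later results, the closest are those of Aragón Artacho *et al.* (2019), who treat exact subproblems over polyhedra, and Ferreira *et al.* (2024), who treat unconstrained problems with relative errors strictly below half the modulus of strong convexity. Both rely on a decrease at the full step. The theorem of Wu *et al.* allows errors equal to half the modulus, and there this decrease can vanish (Remark 4.2).

In this paper we prove the whole theorem by elementary means. We keep, and rederive, the two estimates that Wu *et al.* use to show that the line search terminates. The observation is that these estimates already yield the theorem, so the other parts of the original proof can be removed.

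- The original obtains subgradients from the generalized Jacobian of the projection onto $S^n_+$ and a nonsmooth chain rule. It also quotes the convexity of the trace of the projection and uses outer semicontinuity. One maximum formula, Lemma 2.1, replaces all of this.
- The original derives the descent estimate from a second Taylor expansion of an auxiliary function. Here it takes one line.
- The original shows that the directions vanish along a subsequence by contradiction, using vanishing steps, normalized directions and difference quotients. Here the steps are bounded below by a constant, and a telescoping sum suffices.

The hypothesis that the optimal value is finite also turns out to be automatic.

Section 2 contains the maximum formula. Section 3 applies it to the penalty models as the parameter grows. Section 4 proves the main theorem and does not depend on Sec. 3. Section 5 concludes.

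We write $S^n$ for the real symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm, and $S^n_+$ for the positive semidefinite cone. Pairs $X=(\Omega,Z)$ carry the product inner product. The projection onto $S^n_+$ is denoted by $\Pi$. The normal cone of a closed convex set $C$ is $\mathcal N_C(X)=\{N\mid\langle N,Y-X\rangle\le0\ \ \forall\,Y\in C\}$ for $X\in C$, and is empty for $X\notin C$. The symbol $\partial$ denotes the convex subdifferential, which agrees with Clarke's for finite convex functions.

## 2. Preliminaries

Let $\mathcal F_0=S^n_+\times S^n_+$ and $\rho>0$, and define

$$\Phi_1(X)=f(X)+\rho\operatorname{tr}\Omega,\qquad \Phi_2(X)=\operatorname{tr}\Pi(\Omega-Z).$$

The penalty model is

$$(\mathrm{DC}_\rho)\quad \min_{X\in\mathcal F_0}\ f_\rho(X):=\Phi_1(X)-\rho\Phi_2(X).$$

**Definition 2.1.** A point $X\in\mathcal F_0$ is *stationary* for $(\mathrm{DC}_\rho)$ if

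$$0\in\nabla\Phi_1(X)-\rho\,\partial\Phi_2(X)+\mathcal N_{\mathcal F_0}(X).$$

For $A\in S^n$ we use an eigenvalue decomposition

$$A=P\Lambda P^T=\sum_{i=1}^n\lambda_ip_ip_i^T,\qquad P=[p_1\ \cdots\ p_n]\ \text{orthogonal}.\tag{1}$$

Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues, so that $\Pi(A)=\sum_{i\in\alpha}\lambda_ip_ip_i^T$. Let $\mathcal V=\{V\in S^n\mid 0\preceq V\preceq I\}$, and let $\mathcal V(A)$ be the set of maximizers of $\langle V,A\rangle$ over $\mathcal V$.

The next lemma is a well-known variant of Fan's maximum principle (Fan, 1949; Overton and Womersley, 1993).

**Lemma 2.1.** *For $A$ as in* (1),

$$\operatorname{tr}\Pi(A)=\max_{V\in\mathcal V}\langle V,A\rangle,\qquad 
\mathcal V(A)=\{V\in\mathcal V\mid Vp_i=p_i\ (i\in\alpha),\ Vp_i=0\ (i\in\gamma)\}.\tag{2}$$

*Consequently:*

(a) *$\Phi_2$ is convex, and $(V,-V)\in\partial\Phi_2(\Omega,Z)$ for every $V\in\mathcal V(\Omega-Z)$;*

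(b) *$f_\rho\ge0$ on $\mathcal F_0$;*

(c) *if $A^k\to A$ and $V^k\in\mathcal V(A^k)$, then a subsequence of $\{V^k\}$ converges to an element of $\mathcal V(A)$.*

**Proof.** For $V\in\mathcal V$ the numbers $v_i=p_i^TVp_i$ lie in $[0,1]$, so $\langle V,A\rangle=\sum_i\lambda_iv_i\le\sum_{i\in\alpha}\lambda_i$. Equality holds exactly when $v_i=1$ on $\alpha$ and $v_i=0$ on $\gamma$, for instance at $V=\sum_{i\in\alpha}p_ip_i^T$. Since $I-V\succeq0$ and $V\succeq0$, these conditions mean $(I-V)p_i=0$ and $Vp_i=0$, respectively. This proves (2).

By (2), $\Phi_2$ is a maximum of linear functions, and one that attains the maximum is a subgradient. This is (a). For (b), take $V\in\mathcal V(\Omega-Z)$. Then $f_\rho(X)=f(X)+\rho\langle I-V,\Omega\rangle+\rho\langle V,Z\rangle$, and each term is nonnegative on $\mathcal F_0$. For (c), use the compactness of $\mathcal V$ and pass to the limit in $\langle V^k-V',A^k\rangle\ge0$ for each $V'\in\mathcal V$. □

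## 3. The Nonsmooth Penalty Models and Their Limit Points

This section relates the stationary points of $(\mathrm{DC}_\rho)$ to (P). It is not needed for the main theorem.

Recall that $(\overline\Omega,\overline Z)$ is feasible for (P) if and only if $\overline\Omega=\Pi(\overline\Omega-\overline Z)$. For such a point, decompose $\overline\Omega-\overline Z$ as in (1) and write $\tilde M=P^TMP$ for any $n\times n$ matrix $M$. Then

$$P^T\overline\Omega P=\operatorname{diag}(\Lambda_\alpha,0,0),\qquad P^T\overline ZP=\operatorname{diag}(0,0,-\Lambda_\gamma).$$

The following notions are from Ding *et al.* (2014). We state them as in Wu *et al.* (2016, Definition 2.1), with denominators cleared.

**Definition 3.1.** Let $\overline X$ be feasible for (P), and put $(\Gamma^\Omega,\Gamma^Z)=-\nabla f(\overline X)$. The point $\overline X$ is *W-stationary* if

$$\tilde\Gamma^\Omega_{\beta\alpha}=0,\qquad \tilde\Gamma^Z_{\beta\gamma}=0,\qquad \Lambda_\alpha\tilde\Gamma^\Omega_{\alpha\gamma}+\tilde\Gamma^Z_{\alpha\gamma}\Lambda_\gamma=0,\tag{3}$$

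$$\tilde\Gamma^\Omega_{\alpha\alpha}=0,\qquad \tilde\Gamma^Z_{\gamma\gamma}=0.\tag{4}$$

It is *C-stationary* if in addition $\langle\tilde\Gamma^\Omega_{\beta\beta},\tilde\Gamma^Z_{\beta\beta}\rangle\ge0$.

The next result contains the W-stationarity assertions of Theorems 3.3 and 3.5 of Wu *et al.* (2016). The latter theorem assumes that $\rho_k\to\infty$, that $\overline X$ is feasible, and that $\rho_k\|X^k-\overline X\|\to0$. We work with matrix products in place of perturbed eigenvectors. A related product form of (3)–(4) appears in Hou *et al.* (2026, Eq. (2.4)).

**Theorem 3.1.** *Let $X^k=(\Omega^k,Z^k)$ be stationary for $(\mathrm{DC}_{\rho_k})$, where $\rho_k>0$, and let $X^k\to\overline X$. If $\rho_k\to\infty$, then $\overline X$ is feasible for* (P). *Whenever $\overline X$ is feasible, it is W-stationary.*

**Proof.** Put $A^k=\Omega^k-Z^k$ and $(\Gamma_k^\Omega,\Gamma_k^Z)=-\nabla f(X^k)$. The subgradients at $X$ of the support function of a nonempty closed convex set are exactly the maximizers of $\langle\cdot,X\rangle$ over that set (Rockafellar, 1970, Corollary 23.5.3). By (2), $\Phi_2$ is the support function of $\{(V,-V)\mid V\in\mathcal V\}$. Stationarity therefore gives $V^k\in\mathcal V(A^k)$ with

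$$\Gamma_k^\Omega-\rho_k(I-V^k)\in\mathcal N_{S^n_+}(\Omega^k),\qquad \Gamma_k^Z-\rho_kV^k\in\mathcal N_{S^n_+}(Z^k).$$

Every $N\in\mathcal N_{S^n_+}(Y)$ satisfies $N\preceq0$ and $\langle N,Y\rangle=0$, and hence $NY=0$. Also, $V^kA^k=\Pi(A^k)=V^k\Pi(A^k)$ by (2). It follows that

$$M^k:=\Gamma_k^\Omega\Omega^k+\Gamma_k^ZZ^k=\rho_k\big(\Omega^k-\Pi(A^k)\big),\qquad V^kM^k=\rho_kV^kZ^k=\Gamma_k^ZZ^k.\tag{5}$$

By its definition, $M^k$ converges to $M=\Gamma^\Omega\overline\Omega+\Gamma^Z\overline Z$, where $(\Gamma^\Omega,\Gamma^Z)=-\nabla f(\overline X)$. If $\rho_k\to\infty$, then (5) forces $\overline\Omega=\Pi(\overline\Omega-\overline Z)$, which is feasibility.

Now let $\overline X$ be feasible. By (5) and Lemma 2.1(c), $M$ is symmetric and $VM=\Gamma^Z\overline Z$ for some $V\in\mathcal V(\overline\Omega-\overline Z)$. In the basis $P$,

$$\tilde M=\begin{bmatrix}\tilde\Gamma^\Omega_{\alpha\alpha}\Lambda_\alpha&0&-\tilde\Gamma^Z_{\alpha\gamma}\Lambda_\gamma\\ \tilde\Gamma^\Omega_{\beta\alpha}\Lambda_\alpha&0&-\tilde\Gamma^Z_{\beta\gamma}\Lambda_\gamma\\ \tilde\Gamma^\Omega_{\gamma\alpha}\Lambda_\alpha&0&-\tilde\Gamma^Z_{\gamma\gamma}\Lambda_\gamma\end{bmatrix},\qquad \tilde V=\begin{bmatrix}I&0&0\\0&\tilde V_{\beta\beta}&0\\0&0&0\end{bmatrix}.$$

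The matrices $\Lambda_\alpha$ and $\Lambda_\gamma$ are invertible. Hence the symmetry of $\tilde M$ gives (3), and the $\alpha\alpha$ and $\gamma\gamma$ blocks of $VM=\Gamma^Z\overline Z$ give (4). □

Theorems 3.3 and 3.5 of Wu *et al.* also assert C-stationarity when the subgradients are taken in the relative interior of $\partial\Phi_2$. That assertion does not hold as stated. Their main theorem does not depend on it.

**Example 3.1.** Let $n=m=1$, $\mathcal Ax=x$, $c^0=-1$ and $U^0=1$. The point $W=(\frac12,-\frac12)$ lies in the relative interior of $\partial\Phi_2(0,0)=\{(v,-v)\mid0\le v\le1\}$. For every $\rho\ge2$,

$$\nabla\Phi_1(0,0)-\rho W=(\tfrac\rho2-1,\ \tfrac\rho2+1)\in-\mathcal N_{\mathcal F_0}(0,0).$$

So the origin is stationary for all these $\rho$, with the same subgradient $W$, and it is feasible for (P). However, $(\Gamma^\Omega,\Gamma^Z)=(1,-1)$, so the origin is not C-stationary.

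## 4. Convergence of the Sequential Convex Program Approach

Fix $\rho>0$. The function $\Phi_1$ is quadratic, and its Hessian $Q$ satisfies, for $D=(D_\Omega,D_Z)$,

$$\langle D,QD\rangle=\|\mathcal A^*(D_\Omega)\|^2+\|D_Z\|^2\ge2\bar\varepsilon\|D\|^2,\qquad 
\bar\varepsilon:=\frac12\min\Big\{\inf_{H\ne0}\frac{\|\mathcal A^*(H)\|^2}{\|H\|^2},\,1\Big\}.\tag{6}$$

If $\mathcal A$ is onto, then $\mathcal A^*$ is injective and $\bar\varepsilon>0$.

**Algorithm 1** (Wu *et al.*, 2016).

**Step 0.** Take $X^0\in\mathcal F_0$, parameters $\delta,\sigma\in(0,1)$ and tolerances $\varepsilon_k>0$. Put $k=0$.

**Step 1.** Decompose $\Omega^k-Z^k$ as in (1), and put

$$V^k=\sum_{i\in\alpha}p_ip_i^T+\frac12\sum_{i\in\beta}p_ip_i^T,\qquad G^k=\nabla\Phi_1(X^k)-\rho(V^k,-V^k).$$

**Step 2.** Approximately minimize $\langle G^k,D\rangle+\frac12\langle D,QD\rangle$ subject to $X^k+D\in\mathcal F_0$, obtaining $D^k$ with

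$$\operatorname{dist}\big(0,\ G^k+QD^k+\mathcal N_{\mathcal F_0}(X^k+D^k)\big)\le\varepsilon_k\|D^k\|.\tag{7}$$

**Step 3.** Let $t_k$ be the first of the numbers $t=1,\delta,\delta^2,\dots$ for which

$$f_\rho(X^k+tD^k)-f_\rho(X^k)\le\sigma t\langle G^k,D^k\rangle,\tag{8}$$

and put $X^{k+1}=X^k+t_kD^k$.

**Step 4.** Stop if $X^{k+1}=X^k$. Otherwise increase $k$ by one and return to Step 1.

Since $G^k+QD^k=\nabla\Phi_1(X^k+D^k)-\rho(V^k,-V^k)$, the tests (7) and (8) are exactly (34) and (35) of Wu *et al.*, who write $\alpha_k$ for $t_k$. We can now state and prove their Theorem 4.2.

**Theorem 4.1.** *Let $\mathcal A$ be onto and $\varepsilon_k\le\bar\varepsilon$ for all $k$. Then Algorithm 1 is well defined, $\{f_\rho(X^k)\}$ is nonincreasing, and*

$$f_\rho(X^{k+1})-f_\rho(X^k)\le t_k\varepsilon_k\|D^k\|^2-\tfrac12\|\mathcal A^*(\Omega^{k+1}-\Omega^k)\|^2-\tfrac12\|Z^{k+1}-Z^k\|^2.\tag{9}$$

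*If $X^{k+1}=X^k$ for some $k$, then $X^k$ is stationary for $(\mathrm{DC}_\rho)$. Otherwise every accumulation point of $\{X^k\}$ is stationary for $(\mathrm{DC}_\rho)$.*

**Proof.** Let $X^k\in\mathcal F_0$. Step 2 can be carried out, because its strongly convex subproblem has an exact solution. By (7), the closed set appearing there is nonempty, so $X^k+D^k\in\mathcal F_0$. That set contains a point $H^k$ with $\|H^k\|\le\varepsilon_k\|D^k\|$, which means that

$$\langle G^k+QD^k-H^k,\ Y-X^k-D^k\rangle\ge0\qquad\forall\,Y\in\mathcal F_0.\tag{10}$$

Put $s_k=-\langle G^k,D^k\rangle$ and $q_k=\langle D^k,QD^k\rangle$. Taking $Y=X^k$ in (10) and using (6), we get

$$q_k-s_k\le\varepsilon_k\|D^k\|^2\le\tfrac12q_k,\qquad\text{hence}\qquad s_k\ge\tfrac12q_k\ge\bar\varepsilon\|D^k\|^2.\tag{11}$$

By (2), $V^k\in\mathcal V(\Omega^k-Z^k)$, so $(V^k,-V^k)\in\partial\Phi_2(X^k)$ by Lemma 2.1(a). Since $\Phi_1$ is quadratic, this gives

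$$f_\rho(X^k+tD^k)-f_\rho(X^k)\le-ts_k+\tfrac12t^2q_k\qquad\forall\,t\ge0.\tag{12}$$

By (11), the right side of (12) is at most $-t(1-t)s_k$, so (8) holds whenever $0<t\le1-\sigma$. The line search therefore stops with $\delta(1-\sigma)\le t_k\le1$. Thus $X^{k+1}\in\mathcal F_0$ by convexity, and (8) yields

$$f_\rho(X^k)-f_\rho(X^{k+1})\ge\sigma\delta(1-\sigma)\,s_k\ge0.\tag{13}$$

Since $t_k\le1$, the right side of (12) at $t=t_k$ is at most $t_k(q_k-s_k)-\frac12t_k^2q_k$. By (11) and (6), this gives (9).

If $X^{k+1}=X^k$, then $D^k=H^k=0$. In this case (10) says that $-G^k\in\mathcal N_{\mathcal F_0}(X^k)$, so $X^k$ is stationary.

Otherwise, sum (13) over $k$. Lemma 2.1(b) gives $\sum_ks_k<\infty$, so $D^k\to0$ by (11), and hence $H^k\to0$. Let $X^k\to X^*=(\Omega^*,Z^*)\in\mathcal F_0$ along a subsequence. By Lemma 2.1(c), we may assume that $V^k\to V^*\in\mathcal V(\Omega^*-Z^*)$ along it. In the limit, (10) becomes

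$$\langle\nabla\Phi_1(X^*)-\rho(V^*,-V^*),\ Y-X^*\rangle\ge0\qquad\forall\,Y\in\mathcal F_0.\tag{14}$$

By Lemma 2.1(a), $X^*$ is stationary. □

**Remark 4.1.** Surjectivity of $\mathcal A$ requires $m\ge n(n+1)/2$, which holds in none of the instances in Table 1 of Wu *et al.* (2016). The same proof covers an arbitrary $\mathcal A$, provided each Step 2 returns a $D^k$ satisfying (7) with $0\le\varepsilon_k\|D^k\|^2\le\frac12q_k$. Exact solutions qualify, with $\varepsilon_k=0$, when they exist.

Only the passage to the limit changes. We still have $q_k\le2s_k\to0$. Hence $\|QD^k\|^2\le\|Q\|q_k\to0$ and $\|H^k\|\le\frac12\|QD^k\|\to0$. By (10),

$$\langle G^k+QD^k-H^k,\ Y-X^k\rangle\ge-s_k+q_k-\langle H^k,D^k\rangle\ge-s_k\qquad\forall\,Y\in\mathcal F_0,$$

and (14) follows in the limit.

**Remark 4.2.** The line search cannot be dropped when $\varepsilon_k=\bar\varepsilon$. Take $n=m=1$, $\mathcal Ax=x$, $c^0=-2$ and $U^0=0$, so that $\bar\varepsilon=\frac12$. The full step from $(1,0)$ to $(3,0)$ satisfies (7), and so does the step back. Both points have $f_\rho=\frac12$, and neither is stationary.

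## 5. Conclusions

For a surjective $\mathcal A$ and tolerances $\varepsilon_k\le\bar\varepsilon$, the convergence theorem of Wu *et al.* (2016) follows from the maximum formula (2) and two uses of the variational inequality (10). Tested at the current iterate, that inequality gives the descent estimate and a uniform step length. In the limit, it is the stationarity condition. The maximum formula also shows that limits of stationary points of $(\mathrm{DC}_\rho)$ as $\rho\to\infty$ are feasible and W-stationary for (P), although they need not be C-stationary.

## References

Aragón Artacho, FJ, R Campoy and PT Vuong (2019). The boosted DC algorithm for linearly constrained DC programming. arXiv:1908.01138.

Armijo, L (1966). Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, 16, 1–3.

Ding, C, DF Sun and JJ Ye (2014). First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. *Mathematical Programming*, 147, 539–579.

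Fan, K (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences of the USA*, 35, 652–655.

Ferreira, OP, BS Mordukhovich, WMS Santos and JCO Souza (2024). An inexact boosted difference of convex algorithm for nondifferentiable functions. arXiv:2412.05697.

Fukushima, M and H Mine (1981). A generalized proximal point algorithm for certain non-convex minimization problems. *International Journal of Systems Science*, 12, 989–1000.

Gao, Y and DF Sun (2010). A majorized penalty approach for calibrating rank constrained correlation matrix problems. Technical report, National University of Singapore.

Hou, W, Y Peng and C Ding (2026). An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications. arXiv:2611.14885.

Overton, ML and RS Womersley (1993). Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices. *Mathematical Programming*, 62, 321–357.

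Pham Dinh, T and HA Le Thi (1997). Convex analysis approach to d.c. programming: Theory, algorithms and applications. *Acta Mathematica Vietnamica*, 22, 289–355.

Rockafellar, RT (1970). *Convex Analysis*. Princeton: Princeton University Press.

Tseng, P and S Yun (2009). A coordinate gradient descent method for nonsmooth separable minimization. *Mathematical Programming*, 117, 387–423.

Wu, J, Y Zhang, LW Zhang and Y Lu (2016). A sequential convex program approach to an inverse linear semidefinite programming problem. *Asia-Pacific Journal of Operational Research*, 33(4), 1650025.
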